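# THE OPTIMAL PRIVACY ERROR OF NON-CONVEX FEDERATED LEARNING WITH PERSONALIZED BUDGETS AND ARBITRARY CLIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under personalized local differential privacy (PLDP), each client of a federated system protects its records from the server with its own budget. Known non-convex bounds combine the clients' noise levels in a root sum of squares, so a few strict clients determine the error. We give an algorithm that averages each client's messages over a window of its own length. When only the local objectives are smooth, this replaces the root mean square of the noise levels by their mean, a gain of up to $\sqrt N$ for $N$ clients. The bound holds for arbitrary sampling probabilities, accounts for clipping bias, and has optimization error $O(1/R)$ after $R$ rounds. Under explicit regularity conditions, we prove that its privacy term is optimal up to logarithmic factors among all interactive PLDP protocols. The lower bound allows unlimited computation and already holds for two clients in polylogarithmic dimension.

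## 1. INTRODUCTION AND RELATED WORK

Federated learning trains a model on data that stay with their owners. Since model updates can expose individual records, clients that distrust the server randomize their messages. Clients differ in how much protection they require, and only a few are sampled in each round. We ask how small the gradient of a non-convex objective can be made under these constraints.

Chen, Xu, Wu, Zhang and Luo [1, Theorem 2] bound the squared gradient norm for personalized budgets and arbitrary sampling probabilities $q_i$. They report a rate of $R^{-1/4}$, with a privacy term that weights client $i$ by $q_i^{-1/2}$. Their theorem requires each client to be sampled $O(\log^2(1/\delta))$ times in expectation, and it has no term for clipping bias. DP-SCAFFOLD [2] treats a common budget, with an optimization term of order $(N/K)^{2/3}/R$ for $K$ clients per round. Biased client selection [3, 4] reduces the noise of strict clients by changing the objective. If every individual loss is smooth, variance reduction gives faster rates, both centrally [5, 6] and for clients with a common budget [7]. A single data holder can do better still in low dimension [8]. The lower bounds in [5, 7] come from convex instances and do not match these rates.

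Our contributions are as follows.

- **A smaller convergence bound.** Theorem 2 holds for every sampling distribution. With bounded gradients, and with each client sampled at least once in expectation, its privacy term is never larger than those of noisy gradient descent and of [7]. With unequal budgets it can be $\sqrt N$ times smaller than that of noisy gradient descent, even with optimally biased selection.
- **A matching lower bound.** Theorem 3 shows that the privacy term has the right dependence on every budget, sample size, smoothness constant and sampling probability, up to logarithms.
- **Client sampling.** A sampling rule that ignores the budgets attains the optimal privacy error. It replaces the factor $(N/K)^{2/3}$ by at most $1+\sqrt N/K$.

The algorithm combines gradient differences [9], stored gradients [10], and the dyadic aggregation and normalized steps used in [5, 6]. The lower bound builds on chain constructions [11] and on embeddings of hidden paths into two-party problems [12, 13]. It also uses Fisher information bounds for private transcripts [14] and tools from information complexity [15, 16]. Lemma 5 is an analogue, for correlated Gaussian records, of the max-information bound of [17].

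## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

Client $i\in[N]$ holds records $x_{i1},\dots,x_{in_i}$. A record $x$ may specify any differentiable loss $f(\cdot;x)$ on $\mathbb R^d$. For positive weights $p_i$ summing to one, the objective is
$$F(w)=\sum_i p_iF_i(w),\qquad F_i(w)=\frac1{n_i}\sum_j f(w;x_{ij}).$$
In each of $R$ rounds, the server draws $K$ clients with replacement from a distribution $\mathbf q$ with positive entries. Client $i$ takes part with probability $\tilde q_i=1-(1-q_i)^K\ge Kq_i/(1+Kq_i)$.

A *protocol* lets the server and the sampled clients exchange messages. Each message has a density with respect to a $\sigma$-finite measure determined by the preceding history, which covers both discrete messages and continuous noise. The transcript $\Pi$ consists of the sampling schedule, all messages, and the output $\hat w$.

**Definition 1 (PLDP).** A protocol is PLDP if, for every $i$, every schedule, all pairs of datasets that differ in one record of client $i$, and every event $\mathcal O$, the two transcripts satisfy
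$$\Pr[\Pi\in\mathcal O]\le e^{\epsilon_i}\Pr[\Pi'\in\mathcal O]+\delta .$$

The public parameters $\Delta,G_i,L_i>0$, $\Lambda_i\in[L_i,\infty]$ and $\kappa\in[2,\infty]$ describe the losses, as specified in Assumption 1. Put
$$g_i=p_iG_i,\quad l_i=p_iL_i,\quad \bar L=\sum_i l_i,\quad B_i^2=\frac{d\ln(1/\delta)}{n_i^2\epsilon_i^2\min\{1,KRq_i\}} .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote absolute constants.

### 2.2. Proposed Framework and Problem Formulation

We study the following problem.

**P1:** Among all PLDP protocols, minimize the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$.

The answer is governed by the number $\alpha_*>0$ that solves
$$\alpha_*=\sum_i g_i\pi_i^{1-1/\kappa},\qquad \pi_i=\min\Big\{1,\ \frac{B_i\sqrt{l_i\Delta}}{\alpha_*},\ \frac{B_i^2p_i\Lambda_i\Delta}{\alpha_*^2}\Big\}. \tag{1}$$
The solution exists and is unique, because the sum is positive, continuous and nonincreasing in $\alpha_*$. It assigns each client a bias allowance, a clipping threshold and a memory radius:
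$$\beta_i=g_i\pi_i^{1-1/\kappa},\qquad C_i=G_i\pi_i^{-1/\kappa},\qquad r_i=\max\{\beta_i/l_i,\ C_i/\Lambda_i\}.$$
Since $\beta_i/r_i=p_i\min\{L_i,\pi_i\Lambda_i\}$, checking the cases in (1) gives
$$\sum_i\beta_i=\alpha_*,\qquad p_iC_i\pi_i=\beta_i,\qquad \pi_i^2\le\frac{B_i^2\Delta\beta_i}{\alpha_*^2r_i}\ \text{ with equality if }\pi_i<1. \tag{2}$$

The cost of sampling is $\mathcal S(\mathbf q)=\min\{S_1,S_2,S_3\}$, where
$$S_1=\frac{\Delta}{KR}\Big(\sum_i\frac{l_i^2}{q_i^2}\Big)^{1/2},\quad S_2=\Big(\frac{\Delta}{KR}\sum_i\frac{g_il_i}{q_i}\Big)^{2/3},\quad S_3=\Big(\frac{\bar L\Delta}{KR}\sum_i\frac{g_i^2}{q_i}\Big)^{1/2}.$$
Set $\alpha^2=\alpha_*^2+\bar L\Delta/R+\mathcal S(\mathbf q)$, and use the step length $h=\Delta/(R\alpha)$.

*Windows.* Assume $R\ge8$, and let $R_0$ be the largest power of two with $4R_0\le R$. Let $\lceil x\rceil_2$ be the smallest of $1,2,4,\dots$ that is at least $x$, capped at $R_0$. Define
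$$\tau_i=\Big\lceil\frac{\beta_i/l_i+\alpha/\bar L}{h}\Big\rceil_2,\quad \mu_i=\max\Big\{\tau_i,\Big\lceil\frac{C_i}{\Lambda_ih}\Big\rceil_2\Big\},\quad U_i=\max\{\mu_i,\lceil1/\tilde q_i\rceil_2\},$$
and $\mathcal U_i=\{\tau_i,2\tau_i,4\tau_i,\dots,U_i\}$.

*Messages.* Let $\mathrm{clip}_c$ be the projection onto the ball of radius $c$, and let $\bar g_{ij}(s)=\mathrm{clip}_{C_i}\nabla f(w_s;x_{ij})$. Put $c_{i,U_i}=C_i$, and $c_{i,u}=\min\{C_i,\Lambda_ihu\}$ for $u<U_i$. Define
$$D_{i,U_i}(s)=\frac{p_i}{n_i}\sum_j\bar g_{ij}(s),\qquad D_{i,u}(s)=\frac{p_i}{n_i}\sum_j\mathrm{clip}_{c_{i,u}}\frac{\bar g_{ij}(s)-\bar g_{ij}(s-u)}2\quad(u<U_i).$$
With $M_i=1+R\tilde q_i$ and $a_{i,u}=\frac16\min\{u/\mu_i,\mu_i/u\}^{1/2}$, the noise variance in a client's $m$-th round of participation is
$$\sigma_{i,u,m}^2=\frac{18\,p_i^2c_{i,u}^2\ln(1/\delta)}{n_i^2\epsilon_i^2a_{i,u}}\cdot\frac{(M_i+m)^2}{M_i}.$$

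**Algorithm 1 (PLDP learning with personalized windows).** Set $w_s=0$ for all $s\le2R_0+1$. Clients with $\pi_i=1$ stay silent. For $t=1,\dots,4R_0$:

1. Sample the clients. Let $\iota_i(t)\in\{0,1\}$ indicate that client $i$ is drawn.
2. Each drawn client with $\pi_i<1$ sends $Z_{i,u}(t)=D_{i,u}(t)+\mathcal N(0,\sigma_{i,u,m}^2I)$ for every $u\in\mathcal U_i$.
3. Let $y_{i,u}(s)$ be the last $Z_{i,u}$ received before round $s$, or $0$ if there is none. If $t>2R_0$, compute
$$v_t=\sum_{i:\pi_i<1}\sum_{u\in\mathcal U_i}\frac1u\sum_{s=t-u+1}^{t}\Big[y_{i,u}(s)+\frac{\iota_i(s)}{\tilde q_i}\big(Z_{i,u}(s)-y_{i,u}(s)\big)\Big],$$
and set $w_{t+1}=w_t-hv_t/\|v_t\|$, with no move if $v_t=0$.

Among the last $2R_0$ rounds, keep the $R_0$ with the smallest $\|v_t\|$. Output $\hat w=w_t$ for a uniformly random one of them.

## 3. THEORETICAL ANALYSIS

We first establish privacy, then the convergence bound and the lower bound.

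### 3.1. Privacy Analysis

**Theorem 1 (Privacy Guarantee).** *If $\epsilon_i\le\ln(1/\delta)$ for all $i$, then Algorithm 1 is PLDP.*

*Proof.* We use three facts about zero-concentrated differential privacy (zCDP) from [18]. A Gaussian release with sensitivity $s$ and variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Fix the schedule. Given the history, $D_{i,u}$ has sensitivity at most $2p_ic_{i,u}/n_i$. We have $\sum_ua_{i,u}\le1$ and $\sum_{m\ge1}M_i/(M_i+m)^2\le1$. Hence client $i$ has $\rho\le\epsilon_i^2/(9\ln(1/\delta))$, which gives the claim. ∎

**Remark.** The noise grows with the number of participations. An unusually frequent selection therefore cannot exhaust a budget.

### 3.2. Convergence Analysis

**Assumption 1.** *We have $F(0)-\inf F\le\Delta$, and for every client $i$:*

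1. *$F_i$ is $L_i$-smooth.*
2. *$\big(\frac1{n_i}\sum_j\|\nabla f(w;x_{ij})\|^\kappa\big)^{1/\kappa}\le G_i$ for all $w$, read as a maximum if $\kappa=\infty$.*
3. *Every $f(\cdot;x_{ij})$ is $\Lambda_i$-smooth. This is no restriction if $\Lambda_i=\infty$.*

The assumptions of [1], applied to single-record gradients, are the case $\kappa=2$, $\Lambda_i=\infty$. Analyses in which clipping is inactive correspond to $\kappa=\infty$. The setting of [7] has $\kappa=\infty$ and $\Lambda_i=L_i$.

**Theorem 2 (Non-convex Convergence Upper Bound).** *Under Assumption 1, for every $\mathbf q$, $K\ge1$ and $R\ge8$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim\alpha_*^2+\frac{\bar L\Delta}R+\mathcal S(\mathbf q)+\mathcal E, \tag{3}$$
*where*
$$\mathcal E=\sum_{i:\pi_i<1}(p_iC_iB_i)^2+\sum_i\frac{g_i^2}{KRq_i}e^{-KRq_i/16}.$$

*Proof.* See Appendix A.

**Remark.** The term $\mathcal E$ is the cost of estimating one gradient. By (2), its first sum is at most $\alpha_*^2$ whenever all $r_i\le\Delta/\alpha_*$. Equation (1) gives the closed forms
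$$\begin{aligned}
\kappa=\infty:&\quad \alpha_*^2\le\min\Big\{\sqrt\Delta\sum_ig_iB_i\sqrt{l_i},\ \Big(\Delta\sum_ip_i^2G_i\Lambda_iB_i^2\Big)^{2/3}\Big\},\\
\kappa=2:&\quad \alpha_*^2\le\Delta^{1/3}\Big(\sum_ig_iB_i^{1/2}l_i^{1/4}\Big)^{4/3}.
\end{aligned}\tag{4}$$
Tuned noisy gradient descent has the privacy term $(\bar L\Delta\sum_ig_i^2B_i^2)^{1/2}$. By Cauchy–Schwarz, the first expression in (4) is never larger. For clients with identical parameters and $KRq_i\ge1$, the second expression is the leading term that [7] obtains with full participation.

**Theorem 3 (Lower Bound for All Protocols).** *There is an absolute constant $C_0$ such that the following holds. Let $n=\sum_in_i$ and*
$$\lambda=C_0+\ln\frac n\delta+\ln\max_i\frac{\Delta}{\alpha_*r_i}.$$
*Suppose that:*

- *(a) $d\ge\lambda^7$, $\delta\le n^{-3}\lambda^{-17}$, and $\epsilon_i\le1$ for all $i$;*
- *(b) $r_i\le\Delta/\alpha_*$ and $n_i\pi_i\ge1$ for all $i$;*
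- *(c) either $\max_i\beta_i\le\alpha_*/(4\lambda)$, or every client shares its pair $(\beta_i,r_i)$ with another client.*

*Then for every PLDP protocol there is a dataset satisfying Assumption 1 on which*
$$\mathbb E\|\nabla F(\hat w)\|^2\gtrsim\alpha_*^2/\lambda^{28}.$$

*Proof.* See Appendices B and C.

**Remark.** Condition (b) says that each memory radius fits within the training path, and that one clipped record weighs no more than its client's bias allowance. Condition (c) holds, for example, when clients come in tiers of at least two with equal parameters. It excludes a single dominant client, for which central methods such as [8] become available. We have not optimized the powers of $\lambda$.

## 4. OPTIMAL CLIENT SAMPLING

We now choose $\mathbf q$ and state the resulting guarantee.

### 4.1. Optimizing $\mathbf q$

Once every $KRq_i\ge1$, the privacy term no longer depends on $\mathbf q$. Write $\alpha_\infty$ for the value of $\alpha_*$ in this case. For large $R$, minimizing the sampling term amounts to
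$$\textbf{P2:}\qquad\min_{\mathbf q}\ \sum_il_i^2/q_i^2\quad\text{subject to}\quad\sum_iq_i=1,\ q_i>0 .$$
By Hölder's inequality, the minimum is $(\sum_il_i^{2/3})^3$, attained at $q_i\propto l_i^{2/3}$. To reach every client, we mix this solution with the uniform distribution:
$$q_i^*=\frac{l_i^{2/3}}{2\sum_jl_j^{2/3}}+\frac1{2N}.$$

### 4.2. Properties of $\mathbf q^*$

**Corollary 1.** *Let Assumption 1 hold, and suppose that $r_i\le\Delta/\alpha_\infty$ for all $i$, $R\ge\max\{8,\bar L\Delta/\alpha_\infty^2\}$, and*
$$KR\ge\frac{\Delta}{\alpha_\infty^2}\Big(\sum_il_i^{2/3}\Big)^{3/2}+32N\ln\Big(e+\frac{\sum_ig_i^2}{\alpha_\infty^2}\Big).$$
*Then Algorithm 1 with $\mathbf q^*$ has $\mathbb E\|\nabla F(\hat w)\|^2\lesssim\alpha_\infty^2$. If (a)–(c) also hold, every PLDP protocol has worst-case error $\gtrsim\alpha_\infty^2/\lambda^{28}$, for any number of rounds and any sampling distribution.*

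*Proof.* We have $KRq_i^*\ge16\ln(e+\sum_jg_j^2/\alpha_\infty^2)$, so $\alpha_*=\alpha_\infty$ and every term of (3) is $O(\alpha_\infty^2)$. The proof of Theorem 3 uses $\min\{1,KRq_i\}$ only as an upper bound on the probability that client $i$ is ever sampled. It remains valid with this quantity replaced by $1$. ∎

**Remark.** The budgets determine the windows and clipping thresholds, but they do not enter $\mathbf q^*$. Since $(\sum_il_i^{2/3})^{3/2}\le\sqrt N\bar L$, it suffices to use $O((1+\sqrt N/K)\bar L\Delta/\alpha_\infty^2)+\tilde O(N/K)$ rounds.

## 5. AN EXAMPLE

Take $N\ge4$, $p_i=1/N$, $G_i=L_i=\Delta=1$ and $\kappa=\Lambda_i=\infty$, with $R$ as in Corollary 1. Let two strict clients have $B_i=b\le1/N$, and let the others have $B_i=b/N$.

The privacy term of noisy gradient descent is of order $b/N$. Biased selection with weights $p'$, as in [3], gives after tuning
$$\|p'-p\|_1^2+\Big(\sum_ip_i'^2B_i^2\Big)^{1/2}.$$
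This is still $\gtrsim b/N$. Indeed, either a strict client keeps half of its weight, or the first term is at least $1/(4N^2)$.

Algorithm 1 attains $\alpha_*^2\asymp b/N^{3/2}$. Under (a), conditions (b) and (c) hold here, so this smaller error is optimal up to logarithms.

## 6. CONCLUSION

Under (a)–(c), equation (1) gives the optimal privacy error of non-convex PLDP learning up to logarithmic factors, and personalized averaging windows attain it. The algorithm needs the constants of Assumption 1, full local gradients, $O(\log R)$ vectors per upload, and storage of past messages. We do not claim that the terms of (3) that vanish with $R$ are optimal.

## APPENDIX A. PROOF OF THEOREM 2

All iterates have norm at most $\Delta/\alpha$, so their gradients have norm at most $\sqrt{2\bar L\Delta}+\bar L\Delta/\alpha$. This proves (3) if $\alpha^2>\bar L\Delta$. Assume from now on that $\alpha^2\le\bar L\Delta$. Note that $\bar Lh\le\alpha$ and $R_0>R/8$.

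**Descent.** Let $e_t=v_t-\nabla F(w_t)$. Smoothness gives
$$F(w_{t+1})\le F(w_t)-h\|v_t\|+h\|e_t\|+\bar Lh^2/2 .$$
Averaging over the last $2R_0$ rounds gives $\operatorname{avg}\|v_t\|\le5\alpha+\operatorname{avg}\|e_t\|$. The output round $\hat t$ satisfies $\|v_{\hat t}\|\le2\operatorname{avg}\|v_t\|$ and $\mathbb E\|e_{\hat t}\|^2\le2\operatorname{avg}\mathbb E\|e_t\|^2$. It therefore suffices to prove $\mathbb E\|e_t\|^2\lesssim\alpha^2+\mathcal E$ for each fixed $t>2R_0$.

**Bias.** Write $\phi_i=D_{i,U_i}$. For finite $\kappa$, we have $\|x-\mathrm{clip}_Cx\|\le\|x\|^\kappa/C^{\kappa-1}$. For $\kappa=\infty$, clipping at $C_i$ is inactive. In both cases,
$$\|\phi_i(s)-p_i\nabla F_i(w_s)\|\le\beta_i,\quad\|\phi_i(s)\|\le g_i,\quad\|\phi_i(s)-\phi_i(s')\|\le l_ih|s-s'|+2\beta_i. \tag{5}$$
Projections are nonexpansive, so the second clipping is inactive under Assumption 1. Hence $D_{i,u}(s)=\frac12(\phi_i(s)-\phi_i(s-u))$ for $u<U_i$.

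Let $A_u$ denote averaging over $t-u<s\le t$. Then $A_uD_{i,u}=A_u\phi_i-A_{2u}\phi_i$ for $u<U_i$, and so
$$\bar v_t:=\sum_{i:\pi_i<1}\sum_uA_uD_{i,u}=\sum_{i:\pi_i<1}A_{\tau_i}\phi_i .$$
Silent clients have $g_i=\beta_i$. Also $h\tau_i\le2(\beta_i/l_i+\alpha/\bar L)$. Therefore
$$\|\bar v_t-\nabla F(w_t)\|\le\sum_i(\beta_i+l_ih\tau_i)\le5\alpha .$$

**Variance.** Within a round, the covariance matrix $\Sigma$ of the indicators $\iota_i$ has nonpositive off-diagonal entries, because $(1-q_i-q_j)^K\le(1-q_i)^K(1-q_j)^K$. Since $\Sigma\succeq0$, any vectors $z_i$ satisfy
$$\sum_{i,j}\Sigma_{ij}\langle z_i,z_j\rangle\le\sum_{i,j}|\Sigma_{ij}|\|z_i\|\|z_j\|\le2\sum_i\tilde q_i\|z_i\|^2 .$$
Grouped by round, $v_t-\bar v_t$ is a sum of martingale differences, and only rounds $s>R_0$ occur. Apply the last inequality in each round, and then Minkowski's inequality over $u$. This gives
$$\mathbb E\|v_t-\bar v_t\|^2\lesssim\sum_{i:\pi_i<1}(P_i+V_i),\quad P_i=\frac1{\tilde q_i}\Big(\sum_u\frac{\nu_{i,u}}{\sqrt u}\Big)^2,\quad V_i=\frac1{\tilde q_i}\Big(\sum_u\frac{\chi_{i,u}}{\sqrt u}\Big)^2 .$$
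Here $\nu_{i,u}$ bounds the $L^2$ norm of the noise in a fresh or stored message. The quantity $\chi_{i,u}$ is the largest $L^2$ norm of $D_{i,u}(s)-D_{i,u}(s')$ over $s>R_0$, where $s'$ is the client's previous participation. If there is none, we read $D_{i,u}(s')=0$. We now drop the index $i$.

**Privacy noise.** The participation count is at most $1+\mathrm{Bin}(R,\tilde q)$, so $\mathbb E(M+m)^2/M\lesssim M$. Moreover $M\lesssim R\tilde q/\min\{1,KRq\}$. We may thus take $\nu_u^2\lesssim p^2c_u^2B^2R\tilde q/a_u$.

If $u<\mu$, then $\mu>\tau$, so $\mu\le2C_i/(\Lambda h)$ and $c_u\le2C_iu/\mu$. For all $u$ it follows that
$$\frac{c_u}{\sqrt{ua_u}}\lesssim\frac{C_i}{\sqrt\mu}\min\{u/\mu,\mu/u\}^{1/4}.$$
Sum the geometric series and use $\mu\ge\min\{R_0,r/h\}$ and (2):
$$P_i\lesssim(pC_iB)^2\Big(1+\frac{\Delta}{\alpha_*r}\Big)=(pC_iB)^2+\alpha_*\beta .$$
Hence $\sum_iP_i\lesssim\mathcal E+\alpha_*^2$.

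**Sampling noise.** Always $\chi_u\le2g$. Let $u_0=\lceil1/\tilde q\rceil_2$.

If $u<u_0$, then $u<U$ and $u<1/\tilde q$. In this case $\tau$ is not capped, so $\beta\le lhu$. By (5), $\chi_u\le2\sup_s\|D_u(s)\|\lesssim\min\{g,lhu\}$. Consequently
$$\sum_{u<u_0}\chi_u/\sqrt u\lesssim\min\{lh/\sqrt{\tilde q},\ \sqrt{glh}\}.$$

For $u\ge u_0$, we use that $s-s'$ is dominated by a geometric variable of mean $1/\tilde q$. There is no previous participation with probability at most $e^{-KRq/8}$. By (5),
$$\chi_u^2\lesssim\min\{g,lh/\tilde q\}^2+\beta^2+g^2e^{-KRq/8}.$$
If $u_0\ge1/\tilde q$, these scales contribute at most a constant times this bound to $V_i$. Otherwise $u_0=R_0<1/\tilde q$. Then $\tilde q\ge Kq/2$ and $KRq\le16$, and they contribute $O(g^2/(KRq))$. In both cases,
$$V_i\lesssim\frac{lh}{\tilde q}\min\Big\{g,\frac{lh}{\tilde q}\Big\}+\beta^2+\frac{g^2}{KRq}e^{-KRq/16}. \tag{6}$$

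The last two terms of (6) sum to at most $\alpha_*^2+\mathcal E$. Over clients with $Kq_i\ge1$, the first term sums to $O((\bar Lh)^2)=O(\alpha^2)$. The other clients have $\tilde q_i\ge Kq_i/2$, and for them it sums to $O(\min\{S_1^2/\alpha^2,S_2^{3/2}/\alpha\})$. This is $O(\alpha^2)$ if $\mathcal S(\mathbf q)$ equals $S_1$ or $S_2$.

If $\mathcal S(\mathbf q)=S_3$, we use $V_i\lesssim g_i^2/(\tilde q_i\tau_i)$ for those clients instead. Since $1/\tau_i\le(8+\bar L\Delta/\alpha^2)/R$ and $\alpha^2\le\bar L\Delta$, their sum is $O(S_3^2/\alpha^2)=O(\alpha^2)$. ∎

## APPENDIX B. THE HARD INSTANCES

Two teams of clients, $\mathsf A$ and $\mathsf B$, hold Gaussian tables. Each table alone is pure noise, but together they encode a linked list. We construct losses whose approximate stationary points reveal the end of the list. The auxiliary notation of Algorithm 1 and Appendix A is not used below.

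### B.1. Data

Fix $J\ge2$. Each team member $i$ has $k_i\ge1$ active records, and $k=\sum_ik_i$. Set
$$T=2^J-1,\quad m=\lfloor d/(3J)\rfloor,\quad\eta=c_1J^{-2},\quad\zeta=c_2\eta,\quad M=\lfloor e^{c_3\zeta^2m}\rfloor ,$$
where the small constants $c_1,c_2,c_3$ are chosen in this order. For a sufficiently large $C$ and a sufficiently small $c$, assume
$$d\ge CJ^5(J+\ln k),\qquad\delta\le ck^{-3}J^{-16},\qquad\sum_ik_i^2\epsilon_i^2\min\{1,KRq_i\}\le cTd/J^9, \tag{7}$$
and $\epsilon_i\le1$. Then $\ln M\asymp d/J^5$, and $M$ exceeds any prescribed constant power of $kT$.

The *addresses* are the elements of the sets $\mathcal V_t=\{t\}\times\mathbb Z_M$ for $1\le t\le T+1$. Fix vectors $s_v\in\{\pm1\}^m$ with $|\langle s_v,s_{v'}\rangle|\le m/10$ for distinct addresses. Random signs have this property with positive probability, by Hoeffding's inequality. A *table* $X$ has an entry $X_v\in\mathbb R^m$ at each address, and $|X|=\max_v\|X_v\|/\sqrt m$.

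Fix $v_1\in\mathcal V_1$, and draw $v_t\in\mathcal V_t$ uniformly and independently for $2\le t\le T+1$. Write $\mathbf v=(v_t)_t$. Let $X$ be a standard Gaussian table. With $\odot$ the coordinatewise product, put
$$Y_{v_t}=s_{v_{t+1}}\odot X_{v_t}\qquad(1\le t\le T), \tag{8}$$
and let the other entries of $Y$ be independent standard Gaussians. The active records are $X+\zeta\xi_{ij}$ in team $\mathsf A$ and $Y+\zeta\xi_{ij}$ in team $\mathsf B$, where the $\xi_{ij}$ are independent standard Gaussian tables.

Fix a smooth odd function $\sigma:\mathbb R\to[-1,1]$ that equals $1$ on $[1/20,\infty)$. For $a,b\in\mathbb R^m$, let
$$\mathrm{sc}_v(a,b)=\frac1m\sum_{e=1}^ms_{v,e}\,\sigma(a_e)\sigma(b_e).$$
Let $\mathcal G$ be the event that all of the following hold:

- All $\|X_v\|/\sqrt m$ and $\|Y_v\|/\sqrt m$ lie in $[1-\zeta,1+\zeta]$, and all $|\xi_{ij}|\le2$.
- $\mathrm{sc}_{v_{t+1}}(X_{v_t},Y_{v_t})\ge0.9$ for all $t\le T$.
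- $\mathrm{sc}_{v'}(X_v,Y_v)\le0.6$ for all $v'$ and all $v\notin\{v_1,\dots,v_T\}$.

The scores in the second line have mean at least $0.96$, and those in the third have mean zero. There are $O(M^4)$ conditions, and each fails with probability $e^{-\Omega(\zeta^2m)}$ by Gaussian concentration or Hoeffding's inequality. Hence $\Pr[\mathcal G]\ge3/4$.

### B.2. A function that forces traversal of the list

For $z\in\mathbb R^m$, define
$$\nu(z)=\sqrt{1+\|z\|^2},\qquad u_v=s_v/\sqrt m,\qquad y_v(z)=10\langle z,u_v\rangle-9\nu(z).$$
Since $\|u_v+u_{v'}\|<3/2$, at most one address satisfies $\langle z,u_v\rangle\ge\frac34\nu(z)$.

Fix nonnegative, nondecreasing smooth functions $\Psi,\Phi,\Gamma_j$ whose first two derivatives are $O(1)$ and which satisfy:

- $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi'\ge2$ on $[-20,1]$ and $\Phi\le D_0=O(1)$;
- $\Gamma_j'\ge2$ on $[1,2^{j+1}]$ and $\Gamma_j=O(2^j)$.

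Put $y_v^+=y_v\Psi(y_v)$ and $D_j=2D_{j-1}+\sup\Gamma_j=O(j2^j)$.

Take a complete binary tree with internal nodes $1,\dots,T$ in in-order and leaves $0,\dots,T$ from left to right. Let $j(t)\in[J]$ be the height of node $t$. Leaf $t$ lies in the right subtree of node $t$ if $t\ge1$, and in the left subtree of node $t+1$ if $t<T$.

Given node inputs $\theta_t\in\mathbb R$ and leaf values $\phi_t\in[0,D_0]$, a node $t$ of height $j$ whose children have values $Q^-$ (left) and $Q^+$ (right) gets the value
$$Q_t=(1-A)Q^-+A\,(D_{j-1}+Q^+)+\Gamma_j(\theta_t),\qquad A=\Psi(2^{-j}\theta_t-1).$$
Let $\mathcal Q(\theta,\phi)$ be the value of the root. By induction, $0\le Q_t\le D_j$, and hence $\partial Q_t/\partial\theta_t\ge\Gamma_j'(\theta_t)$.

Let $N_j$ and $N_j'$ bound the first and second derivatives of $Q_t$, with the sup norm on the inputs. Differentiating the recursion shows that we may take
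$$N_j=N_{j-1}+O(1+D_j/2^j),\qquad N_j'=N_{j-1}'+O(1+N_{j-1}/2^j+D_j/4^j).$$
Thus both derivatives of $\mathcal Q$ are $O(J^2)$.

For $z_1,\dots,z_J\in\mathbb R^m$, set $\theta_t=y_{v_t}^+(z_{j(t)})$, $\phi_t=\Phi(y_{v_{t+1}}(z_{j(t+1)}))$ for $t<T$, and $\phi_T=0$. Define
$$H(z_1,\dots,z_J)=\sum_j\nu(z_j)-\mathcal Q(\theta,\phi).$$

**Lemma 1.** *If $\|\nabla_{z_j}H\|<1/3$ for every $j$, then $y_{v_T}(z_1)>0$.*

*Proof.* Descend from the root, going left at node $t$ if $\theta_t<1$ and right if $\theta_t>2^{j(t)+1}$. In both cases the gate $A$ is locally constant.

Suppose the descent reaches a node $t$ of height $j$. Locally, $\mathcal Q$ depends on $z_j$ only through $\theta_t$ and $\phi_{t-1}$, and it is nondecreasing in both. Hence
$$\nabla_{z_j}H=z_j/\nu(z_j)-\mu\nabla y_{v_t}(z_j)\quad\text{for some }\mu\ge0. \tag{9}$$
Since $\langle u_{v_t},\nabla y_{v_t}\rangle\ge1$, a value $\mu\ge2$ would give this gradient norm at least $1$. If $1\le\theta_t\le2^{j+1}$, then $\mu\ge\Gamma_j'(\theta_t)\ge2$. So this case cannot occur, and the descent continues to a leaf.

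Suppose that it ends at leaf $t-1<T$. It went left at node $t$, so $y:=y_{v_t}(z_j)<1$, where $j=j(t)$. The leaf has weight one, so $\mu\ge\Phi'(y)$ in (9). This forces $y<-20$.

Now $\langle z_j,\nabla y_{v_t}\rangle=y+9/\nu(z_j)<0$. Also $20\le19\|z_j\|+9$. The radial component of (9) is therefore at least $\|z_j\|/\nu(z_j)>1/3$, a contradiction. Thus the descent ends at leaf $T$, and so it went right at node $T$. ∎

### B.3. Losses that are affine in the records

The variable is $w=(z_j,a_j,b_j)_{j\le J}\in\mathbb R^{3Jm}$. Any remaining coordinates are ignored. The blocks $a_j$ and $b_j$ will copy the table entries addressed by $z_j$.

Let $\psi(x)=\Psi(20x-15)$, which vanishes for $x\le3/4$ and equals $1$ for $x\ge4/5$. Define the decoders
$$\omega_{v,j}(w)=\psi\Big(\mathrm{sc}_v\Big(\frac{\sqrt m\,a_j}{\nu(z_j)},\frac{\sqrt m\,b_j}{\nu(z_j)}\Big)\Big).$$
For fixed $j$ their supports are disjoint, because $\mathrm{sc}_v+\mathrm{sc}_{v'}\le\|s_v+s_{v'}\|_1/m\le1.1$.

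Their first two derivatives are $O(1/\nu(z_j))$. To see this, regard the score as a function of $(\nu,a_j,b_j)$. Each coordinate of its $(a_j,b_j)$-gradient is $O(1/(\nu\sqrt m))$. Its $(a_j,b_j)$-Hessian is block diagonal with $2\times2$ blocks of size $O(1/\nu^2)$. Each derivative in $\nu$ contributes a factor $O(1/\nu)$, since $\sigma'$ has compact support.

Define $\hat H(w)=\sum_j\nu(z_j)-\mathcal Q(\hat\theta,\hat\phi)$, where $\hat\phi_0=\phi_0$, $\hat\phi_T=0$, and otherwise
$$\hat\theta_t=\sum_{v\in\mathcal V_t}y_v^+(z_{j(t)})\sum_{v'\in\mathcal V_{t+1}}\omega_{v',j(t)},\qquad\hat\phi_t=\sum_{v'\in\mathcal V_{t+1}}\omega_{v',j(t)}\,\Phi\big(y_{v'}(z_{j(t+1)})\big).$$
The function $\hat H$ does not depend on the hidden list. By disjointness of supports and $y_v^+\le\nu$, each $\hat\theta_t$ and $\hat\phi_t$ has first two derivatives $O(1)$. Those of $\hat H$ are therefore $O(J^2)$.

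For a table $x$, put
$$\chi_v(z)=\nu(z)\,\psi\Big(\frac{\langle z,u_v\rangle}{\nu(z)}\Big),\qquad x(z)=\sum_v\chi_v(z)\frac{x_v}{\sqrt m},\qquad\varrho=\sqrt{\nu(z)^2+\|a\|^2},$$
$$P(z,a;x)=\frac{\|a\|^2-2\langle a,x(z)\rangle+\sum_v\chi_v(z)^2}{2\varrho}.$$
The $\chi_v$ have disjoint supports, are at most $\nu\le\varrho$, and have first two derivatives $O(1)$. The functions $a/\varrho$ and $\chi_v/\varrho$ are bounded, with first two derivatives $O(1/\varrho)$. By the product rule, the part of $P$ that is linear in $x$ has first two derivatives $O(|x|)$, and the rest has first two derivatives $O(1)$.

The unscaled losses of the two teams are
$$f^{\mathsf A}(w;x)=\tfrac\eta2\hat H(w)+\sum_jP(z_j,a_j;x),\qquad f^{\mathsf B}(w;x)=\tfrac\eta2\hat H(w)+\sum_jP(z_j,b_j;x).$$
On $\mathcal G$, they are $O(J)$-Lipschitz and $O(J)$-smooth for every active record.

**Lemma 2.** *Assume $\mathcal G$. Let $\tilde X$ and $\tilde Y$ be convex combinations of the active records of $\mathsf A$ and of $\mathsf B$, and let $\mathcal F=f^{\mathsf A}(\cdot;\tilde X)+f^{\mathsf B}(\cdot;\tilde Y)$. Then $\mathcal F(0)-\inf\mathcal F\le T$. If $\|\nabla\mathcal F(w)\|\le\zeta$, then $v_T$ is the unique address $v$ with $y_v(z_1)>0$.*

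*Proof.* Let $\bar X$ be $X$ with all entries rescaled to norm $\sqrt m$. Then $|\tilde X-\bar X|\le3\zeta$ and
$$P(z,a;\bar X)=\|e\|^2/(2\varrho),\qquad e=a-\bar X(z).$$
In particular $P(z,a;\tilde X)\ge-3\zeta\nu(z)$. The same statements hold for $Y$. Hence $\mathcal F\ge-\eta D_J$, while $\mathcal F(0)\le\eta J$. This proves the first claim for small $c_1$.

Next consider the open set on which $\|a_j-X(z_j)\|<c_0\nu(z_j)$ and $\|b_j-Y(z_j)\|<c_0\nu(z_j)$ for all $j$. We claim that $\hat H=H$ on this set if $c_0$ is a small absolute constant.

If $y_v(z_j)>0$, then $\chi_v(z_j)=\nu(z_j)$. By Cauchy–Schwarz, each score in block $j$ is then within $0.1$ of the corresponding score of $(X_v,Y_v)$. If $v=v_t$ with $t\le T$, this gives $\omega_{v_{t+1},j}=1$. If $v\notin\{v_1,\dots,v_T\}$, all decoders of block $j$ vanish. Thus $\hat\theta_t=\theta_t$ for all $t$, and $\hat\phi_t=\phi_t$ whenever $\theta_t>0$. When $\theta_t=0$, leaf $t$ has weight zero. The claim follows.

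Since $\|e\|\le\sqrt2\varrho$, differentiation gives
$$\|\nabla_aP(z,a;\bar X)\|\ge\frac{\|e\|}\varrho\Big(1-\frac{\|e\|\|a\|}{2\varrho^2}\Big)\ge\frac{\|e\|}{4\varrho},\qquad\|\nabla_zP(z,a;\bar X)\|\lesssim\frac{\|e\|}\varrho. \tag{10}$$
Suppose that $\|\nabla\mathcal F(w)\|\le\zeta$. In every block, (10) gives $\|e\|/\varrho\lesssim\zeta+\eta J^2\lesssim c_1$. As $\varrho\le2\nu+\|e\|$, a small $c_1$ gives $\varrho\le3\nu$ and places $w$ in the open set above.

There $\hat H=H$ has zero gradient in $a_j$ and $b_j$. Applying (10) again yields $\|e\|/\varrho\lesssim\zeta$, and then $\eta\|\nabla_{z_j}H\|\lesssim\zeta=c_2\eta$. For small $c_2$, Lemma 1 applies. ∎

## APPENDIX C. PROOF OF THEOREM 3

**Proposition 1.** *Under (7), no PLDP protocol run on the records of B.1 outputs $v_T$ with probability at least $1/2$.*

We show that privacy bounds the information revealed about the list, while finding $v_T$ reveals $\Omega(\ln M)$ about almost every link.

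Count the server and the clients outside the teams, whose data are fixed, as part of $\mathsf A$. Let $\mathbf A$ denote $X$ together with the records of $\mathsf A$, and define $\mathbf B$ likewise. The density of any history is a product of factors, each depending on the data of at most one client. Hence independent inputs remain independent given a history.

We use the following standard facts [19], where $\mathrm{Ent}(g)=\mathbb Eg\ln g-\mathbb Eg\ln\mathbb Eg$.

- **(E1)** If $\mu$ has density $f$ with respect to a standard Gaussian $\mathcal N$, then $\mathrm{KL}(\mu\|\mathcal N)\le\frac12\mathbb E_\mu\|\nabla\ln f\|^2$.
- **(E2)** If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathrm{Ent}(\mathbb E[g(Z)\mid Z'])\le\rho^2\mathrm{Ent}(g(Z))$.
- **(E3)** Under a product measure, $\mathrm{Ent}(g)\le\sum_j\mathbb E[g\ln(g/b_j)-g+b_j]$ for any positive functions $b_j$ that do not depend on coordinate $j$.

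### C.1. Privacy limits information

Let $W=(X_{v_t})_{t\le T}$. It is standard Gaussian in $\mathbb R^{Tm}$ and independent of $\mathbf v$.

**Lemma 3.** *We have*
$$I(W;\Pi\mid\mathbf v)\le I_0:=\zeta^{-2}\sum_i\big(2k_i^2\epsilon_i^2\min\{1,KRq_i\}+7k_i^{3/2}Tm\sqrt\delta\big).$$

*Proof.* Condition also on the schedule and on the entries of $X,Y$ outside $\{v_1,\dots,v_T\}$. These are independent of $W$, so the information can only increase.

Now fix $W$. Let $\xi_{ij}'$ be the restriction of $\xi_{ij}$ to $v_1,\dots,v_T$, multiplied by the signs in (8) for clients of $\mathsf B$. The score of the transcript is
$$\nabla_W\ln p(\Pi\mid W)=\zeta^{-1}\sum_i\bar\xi_i(\Pi),\qquad\bar\xi_i(\Pi)=\mathbb E\Big[\sum_j\xi_{ij}'\,\Big|\,\Pi\Big].$$
The clients are independent given $\Pi$, so the $\bar\xi_i$ are orthogonal in $L^2$. By (E1), it suffices to bound $\mathcal J_i=\mathbb E\|\bar\xi_i\|^2=\sum_j\mathbb E\langle\bar\xi_i,\xi_{ij}'\rangle$.

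Let $Z=\langle\bar\xi_i(\Pi),\xi_{ij}'\rangle$ and $Z'=\langle\bar\xi_i(\Pi'),\xi_{ij}'\rangle$, where $\Pi'$ is produced after resampling that record. Then $Z'$ is symmetric with second moment $\mathcal J_i$. By Jensen's inequality and Gaussian fourth moments, both variables have second moment at most $V=3k_i(Tm)^2$.

Integrate the privacy inequality over tails, using $\int_0^\infty\min\{\delta,V/x^2\}\,dx=2\sqrt{\delta V}$. This gives
$$\mathbb EZ_+\le e^{\epsilon_i}\mathbb EZ'_++2\sqrt{\delta V},\qquad\mathbb EZ_-\ge e^{-\epsilon_i}\mathbb EZ'_--2\sqrt{\delta V}.$$
Summing over $j$ yields $\mathcal J_i\le2k_i\epsilon_i\sqrt{\mathcal J_i}+7k_i^{3/2}Tm\sqrt\delta$, and hence $\mathcal J_i\le4k_i^2\epsilon_i^2+14k_i^{3/2}Tm\sqrt\delta$.

Finally, $\mathcal J_i=0$ unless client $i$ is sampled, which has probability at most $\min\{1,KRq_i\}$. ∎

**Lemma 4.** *Both $I(\mathbf v;\Pi,\mathbf A)$ and $I(\mathbf v;\Pi,\mathbf B)$ are at most $I_0$.*

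*Proof.* Given $U=(\mathbf v,W)$ and any history $\mathsf H$, the inputs $\mathbf A$ and $\mathbf B$ are independent. If $\mathsf A$ sends the next message $\mathsf M$, then $I(U;\mathsf M\mid\mathbf A,\mathsf H)=0$ and
$$I(U;\mathsf M\mid\mathbf B,\mathsf H)\le I(U,\mathbf B;\mathsf M\mid\mathsf H)=I(U;\mathsf M\mid\mathsf H).$$
The symmetric statement holds for messages of $\mathsf B$. Summing over messages and using Lemma 3,
$$I(U;\Pi\mid\mathbf A)+I(U;\Pi\mid\mathbf B)\le I(U;\Pi)\le I(\mathbf v;\Pi)+I_0 .$$
The input $\mathbf A$ alone is independent of $\mathbf v$, so $I(U;\Pi\mid\mathbf A)\ge I(\mathbf v;\Pi,\mathbf A)\ge I(\mathbf v;\Pi)$. The same holds for $\mathbf B$. Subtracting the finite quantity $I(\mathbf v;\Pi)$ proves both bounds. ∎

The next bound does not depend on the dimension, so it applies to whole tables.

**Lemma 5.** *Let $\mathsf x=(X+\zeta\xi_j)_{j\le k}$, where $X$ and the $\xi_j$ are independent standard Gaussians of any finite dimension. Let $\Pi$ be a $(1,\delta)$-DP function of $\mathsf x$, and let $f=p(\Pi\mid\mathsf x)/p(\Pi)$. For $\Theta\ge1$,*
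$$\Pr[f\ge e^\Theta]\le2k(1+k/\zeta^2)(4/\Theta+2\delta).$$

*Proof.* The mean of the records is sufficient for $X$, and its squared correlation with $X$ is $\rho^2=1/(1+\zeta^2/k)$. By (E2) and Jensen's inequality, $\mathrm{Ent}(\mathbb E[g\mid X])\le\rho^2\mathrm{Ent}(g)$ for nonnegative $g(\mathsf x)$. The chain rule for entropy, and (E3) conditionally on $X$, then give
$$\mathrm{Ent}(g)\le(1+k/\zeta^2)\sum_j\mathbb E[g\ln(g/b_j)+b_j]. \tag{11}$$

Fix a value of $\Pi$. Let $g=f/\ln f$ where $f\ge e^\Theta$, and $g=0$ elsewhere. Since $\mathbb Eg\le1$ and $\ln\ln f\le\frac12\ln f$, we have $\mathrm{Ent}(g)\ge\frac12\mathbb E[f\,1\{f\ge e^\Theta\}]$.

Let $f_j$ be $f$ with record $j$ replaced by zero, and take $b_j=(1+f_j)/\Theta$. Then $g/b_j\le f/(1+f_j)$, so
$$g\ln(g/b_j)\le2f/\Theta+f\,1\{f>e^2f_j\}.$$
Average (11) over $\Pi\sim p$, independently of $\mathsf x$. Then $f$ and $f_j$ have mean at most one, and multiplication by $f$ turns the product law into the true joint law. Under the true law, the probability $\varpi$ of $\{f>e^2f_j\}$ satisfies $\varpi\le\varpi/e+\delta$ by privacy. Hence $\varpi\le2\delta$, and the claim follows. ∎

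### C.2. Proof of Proposition 1

Suppose that the protocol succeeds with probability at least $1/2$. Fix $1\le t\le T-2$, and let $E=\{v_1,\dots,v_t\}$ and $\gamma=1/100$.

Let $\mathbb P$ be the true law. Let $\mathbb P_t$ be the law in which (8) is imposed only on $E$, with all other entries of $Y$ independent. In Steps 1 and 2 we work under $\mathbb P_t$, conditionally on $v_1,\dots,v_{t+1}$ and $X_E$. The two teams then have independent inputs, and $v_{t+2},\dots,v_{T+1}$ are independent of the run.

**Step 1: a modified protocol with bounded information.** Let $\mathsf x$ be the records of $\mathsf A$ restricted to addresses outside $E$. Treat the record noise on $E$ as private randomness. For a history $\mathsf h$, let $a_{\mathsf h}(\mathsf x)$ be the factor of $\mathsf A$ in its density. Put
$$\bar a_{\mathsf h}=\mathbb E\,a_{\mathsf h}(\mathsf x),\qquad f_{\mathsf h}=a_{\mathsf h}/\bar a_{\mathsf h}=p(\mathsf h\mid\mathsf x)/p(\mathsf h).$$
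As functions of $\mathsf h$ and $\mathsf x$, these depend only on $E$ and $X_E$. In particular, they do not depend on $v_{t+1}$.

Take $\Theta=Ck^2/\zeta^2$. Lemma 5 and (7) give $\mathbb P_t[f_\Pi\ge e^\Theta]\le\gamma$. Given $\mathsf x$, the process $1/f_{\mathsf h}$ is a nonnegative supermartingale. So $f_{\mathsf h}$ ever exceeds $e^{2\Theta}$ with probability at most $\gamma+e^{-\Theta}\le2\gamma$. Call the first such event a *crossing*.

At each turn of $\mathsf A$, let $\varpi_{\mathsf h}(\mathsf x)$ be the probability that its next message causes a crossing. In the modified protocol, $\mathsf A$ *switches* in either of two cases:

- the sum of the $\varpi_{\mathsf h}$ so far, including this turn, exceeds $1$;
- otherwise, the message it has just drawn would cause a crossing.

From that turn on, it ignores its records and draws each message $\mathsf m$ from the kernel $\bar a_{\mathsf{hm}}/\bar a_{\mathsf h}$. Team $\mathsf B$ does the same, using $Y_E$. Let $\tilde\Pi$ be the resulting transcript, coupled to agree with $\Pi$ until the first switch.

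In the original protocol, the expected sum of the $\varpi_{\mathsf h}$ up to and including the crossing equals the crossing probability. By Markov's inequality, some team therefore switches with probability at most $8\gamma$.

The modified factor of $\mathsf A$ is at most $3e^{2\Theta}\bar a_{\mathsf h}$. Indeed, runs with no switch contribute at most $e^{2\Theta}\bar a_{\mathsf h}$, and so do runs with a switch of the first kind. A switch of the second kind at a prefix $\mathsf h'$ contributes at most $\varpi_{\mathsf h'}e^{2\Theta}\bar a_{\mathsf h}$, and these $\varpi_{\mathsf h'}$ sum to at most $1$. Comparing with the law in which $\mathsf A$ switches at the start gives
$$I(X_{E^c};\tilde\Pi)\le I(\mathsf x;\tilde\Pi)\le2\Theta+\ln3\le3\Theta. \tag{12}$$

**Step 2: short lists of candidates.** For $v\in\mathcal V_{t+1}$, let $S(v)$ consist of $v$ and one uniform address from each of $\mathcal V_{t+2},\dots,\mathcal V_T$. At a history $\mathsf h$ of the modified protocol where $\mathsf A$ sends the next message $\mathsf M$, define
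$$i_{\mathsf h}(v)=\mathbb E_{S(v)}\,I(X_{S(v)};\mathsf M\mid\mathsf H=\mathsf h).$$
Set $i_{\mathsf h}(v)=0$ if $\mathsf A$ does not speak next, or if its averaged modified factor vanishes. Let $\mathcal L^{\mathsf A}_{\mathsf h}$ be the set of $v$ for which the sum of $i_{\mathsf h'}(v)$ over the prefixes $\mathsf h'$ of $\mathsf h$, including $\mathsf h$, exceeds $\gamma^2$. These lists grow along a transcript.

By the product form of the density, $\mathcal L^{\mathsf A}_{\mathsf h}$ is a function of $(\mathsf h,E,X_E)$ alone. Define $\mathcal L^{\mathsf B}_{\mathsf h}$ in the same way. It is a function of $(\mathsf h,E,Y_E)$.

The $M$ sets $S(v)$ can be coupled to be disjoint, by taking the cyclic shifts of one of them. Distinct entries of $X$ are independent. The chain rule and (12) thus give
$$\gamma^2\,\mathbb E|\mathcal L^{\mathsf A}_{\tilde\Pi}|\le\sum_v\mathbb E_{S(v)}I(X_{S(v)};\tilde\Pi)\le3\Theta .$$
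Since $\sqrt M\ge3\Theta/\gamma^3$, each final list has more than $\sqrt M$ elements with probability at most $\gamma$.

**Step 3: comparison of the two laws.** Let $\Pi^\circ$ be the shortest prefix $\mathsf h$ of $\tilde\Pi$ with $v_{t+1}\in\mathcal L^{\mathsf A}_{\mathsf h}\cup\mathcal L^{\mathsf B}_{\mathsf h}$. If there is none, let $\Pi^\circ=\tilde\Pi$. Put $S=\{v_{t+1},\dots,v_T\}$.

The run stops before any message that would take either sum above $\gamma^2$. Under $\mathbb P_t$, with the same conditioning as before, the chain rule therefore gives
$$\mathbb E_SI(X_S;\Pi^\circ)\le\gamma^2,\qquad\mathbb E_SI(Y_S;\Pi^\circ)\le\gamma^2 .$$
Let $f^\circ$ and $g^\circ$ be the posterior densities of $X_S$ and $Y_S$ given $\Pi^\circ$, relative to the standard Gaussian $\mathcal N$.

Run the same modified strategies under $\mathbb P$. Consider the joint law of $\mathbf v$, $X$, $\mathsf x$, $\Pi^\circ$, and whether $\mathsf A$ has switched during $\Pi^\circ$. Passing from $\mathbb P_t$ to $\mathbb P$ changes only the way the factor of $\mathsf B$ is averaged. The likelihood ratio is $g^\circ(s\odot X_S)$, where $s$ collects the signs in (8). The total variation distance is therefore
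$$\mathbb E_t\int f^\circ(x)\big(1-g^\circ(s\odot x)\big)_+d\mathcal N(x)\le\mathbb E_t\int\big[(f^\circ-1)_++(1-g^\circ)_+\big]d\mathcal N\le2\gamma,$$
by Pinsker's and Jensen's inequalities. The same holds with the teams exchanged.

Now consider the following bad events:

1. $\mathsf A$ switches during $\Pi^\circ$, or one of the two lists at $\Pi^\circ$ has more than $\sqrt M$ elements, or $\Pi^\circ$ is complete and outputs $v_T$.
2. $\mathsf B$ switches during $\Pi^\circ$.

Under $\mathbb P_t$, their probabilities are at most $8\gamma+2\gamma+1/M\le11\gamma$ and $8\gamma$. Under $\mathbb P$, their union has probability at most $23\gamma<1/4$.

**Step 4: counting information.** With $\mathbb P$-probability at least $1/4$, the original protocol succeeds and neither bad event occurs. Then $\Pi^\circ$ is a proper prefix of $\Pi$, and $v_{t+1}$ lies in a list of size at most $\sqrt M$.

For each team, take the largest of its lists along $\Pi$ that has at most $\sqrt M$ elements, or the empty set if there is none. This set is a function of $\Pi$, $v_1,\dots,v_t$ and that team's input. For one of the teams, it contains $v_{t+1}$ with probability at least $1/8$. Fano's inequality for lists gives, under $\mathbb P$,
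$$I(v_{t+1};\Pi,\mathbf A\mid v_{\le t})+I(v_{t+1};\Pi,\mathbf B\mid v_{\le t})\ge\tfrac1{16}\ln M-\ln2 .$$
Sum over $1\le t\le T-2$ and apply Lemma 4 to get $I_0\gtrsim Td/J^5$. But (7) gives $I_0\lesssim\sqrt c\,Td/J^5$. This is a contradiction for small $c$. ∎

### C.3. Choice of teams and scaling

Group the clients into classes $\{i:r/2<r_i\le r\}$, where $r=2^{-s}\Delta/\alpha_*$ and $s=0,1,\dots$. By (b), these classes cover all clients, and at most $2\lambda$ are nonempty. Choose a class with $\sum\beta_i\ge\alpha_*/(2\lambda)$.

By (c), no member carries more than half of the class total. Assign the members alternately to $\mathsf A$ and $\mathsf B$ in decreasing order of $\beta_i$. Each team receives at least a quarter of the total. Hence there are weights $0<\beta_i'\le\beta_i$ that sum to $\bar\beta=\alpha_*/(8\lambda)$ within each team.

Let $T_0=\Delta/(\alpha_*r)\ge1$, and choose $T=2^J-1$ in $[\lambda^{11}T_0,\,3\lambda^{11}T_0]$. For large $C_0$, we have $J\le2\lambda$. Set $k_i=\lceil n_i\pi_i\rceil$, which is at most $\min\{n_i,2n_i\pi_i\}$ by (b). By (2),
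$$\sum_ik_i^2\epsilon_i^2\min\{1,KRq_i\}\le4d\ln(1/\delta)\sum_i\frac{\Delta\beta_i}{\alpha_*^2r_i}\le8d\lambda T_0\le8dT\lambda^{-10},$$
where the sums run over the class. Together with (a), this proves (7) for large $C_0$.

Let $\vartheta=1/(3\lambda^{11})$. Give an active record $x$ of client $i$ in team $\mathsf A$ the loss
$$\frac{n_i\beta_i'}{p_ik_i}\,\vartheta r\,f^{\mathsf A}(w/r;x),$$
and do the same for team $\mathsf B$ with $f^{\mathsf B}$. Give all other records the zero loss. This map acts record by record, so it preserves PLDP.

On $\mathcal G$, the functions $\vartheta f^{\mathsf A}$ and $\vartheta f^{\mathsf B}$ are $1$-Lipschitz and $1$-smooth. Assumption 1 then holds:

- $F_i$ has smoothness at most $\beta_i/(p_ir_i)\le L_i$.
- The gradient moment is at most $(\beta_i/p_i)(n_i/k_i)^{1-1/\kappa}\le G_i$.
- Each record has smoothness at most $\beta_i/(p_i\pi_ir_i)=C_i/r_i\le\Lambda_i$.
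- The losses are affine in the records, so $F(w)=\vartheta\bar\beta r\,\mathcal F(w/r)$ with $\mathcal F$ as in Lemma 2. The gap is at most $\vartheta\alpha_*rT\le\Delta$.

By Lemma 2, on $\mathcal G$ any output with $\|\nabla F(\hat w)\|\le\vartheta\bar\beta\zeta$ identifies $v_T$. Proposition 1 and $\Pr[\mathcal G]\ge3/4$ show that, with probability at least $1/4$, the event $\mathcal G$ holds and
$$\|\nabla F(\hat w)\|>\vartheta\bar\beta\zeta\gtrsim\alpha_*\lambda^{-14}.$$
Hence some fixed dataset satisfying Assumption 1 has $\mathbb E\|\nabla F(\hat w)\|^2\gtrsim\alpha_*^2\lambda^{-28}$. ∎
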